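# Online Inference in Averaged Stochastic Approximation without Contraction or Irreducibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Zhang proved a functional central limit theorem (FCLT) for constant step size stochastic approximation (SA) whose iterates contract in a Wasserstein distance, as they do for strongly convex stochastic gradient descent (SGD). We remove the contraction. The mean field may have several attracting roots and a continuum of strict saddles, provided that the noise excites an unstable direction at each saddle. The noise needs two moments and no density, so the result applies to minibatch SGD on nonconvex finite sums. For every small step size there are finitely many ergodic stationary distributions. From every initial point, the trajectory selects one of them and satisfies an FCLT around its mean. Random scaling therefore gives asymptotically exact confidence intervals for that mean. A counterexample shows that the condition at the saddles cannot be omitted.

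## 1 Introduction

Stochastic approximation (SA) finds a root of a vector field $z:\mathbb R^d\to\mathbb R^d$ from noisy evaluations. With a constant step size $\eta>0$ and i.i.d. data $\xi_1,\xi_2,\dots$, it iterates
$$\theta_{t+1}=\theta_t-\eta Z(\theta_t,\xi_{t+1}),\qquad \mathbb E Z(\theta,\xi)=z(\theta).\tag{1}$$
Linear SA, SGD and Q-learning all have this form.

The usual estimator is the Polyak–Ruppert average $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$ [18]. An FCLT for its partial sums permits inference by random scaling [13, 15], which avoids covariance estimation. Xie and Zhang [20] obtained such an FCLT under second moments, by combining a theorem of Derriennic and Lin [3] with a Wasserstein contraction of the chain (1). Later work gives strong approximations for strongly convex SGD [12, 16], treats TD learning with Markov data [22], and describes the bias of nonsmooth contractive recursions [23]. In all these settings, runs from any two initial points approach one another.

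This can fail once the loss has two local minima, and the known substitutes require special structure. Yu, Balasubramanian, Volgushev and Erdogdu [21] prove a central limit theorem for nonconvex SGD when the noise has a component with an everywhere positive density. That assumption makes the chain irreducible, but excludes sampling from a finite data set. Shirokoff and Zaleski [19] allow finite data sets and obtain an ergodic decomposition, but only for losses that separate across coordinates. Other results locate the stationary distributions as $\eta\to0$ [1, 6], without giving an FCLT at a fixed step size.

We prove the FCLT without global contraction, a noise density or separability. To our knowledge, it is the first such theorem for nonconvex SGD. It contains the three SA limit theorems of [20]. The idea is to compare only nearby trajectories. They spend most of their time near attracting roots, where they approach each other, and this outweighs the expansion elsewhere.

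Several ingredients have precedents. Deriving contraction in a small Hölder exponent from contraction on average goes back to Le Page [14], and was developed for general random maps by Barrientos and Malicet [2]. The operator argument follows Ionescu Tulcea and Marinescu [11], with weights as in [9, 10], and the martingale decomposition is that of [8]. Avoidance of excited saddles appears in [6, 17], and local stability of gradient diffusions with small noise appears in [5]. Our contribution is to obtain the required contraction for (1) from conditions on the roots and second moments, and to deduce the FCLT from every initial point.

Section 2 gives the general results and the inference procedure. Section 3 treats linear SA, SGD and Q-learning. Section 4 examines the hypotheses through examples. The main proofs are in Appendices A and B.

## 2 An Online Inference Framework without Global Contraction

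We first state an FCLT for Markov chains and verify its condition for (1). We then studentize the limit and discuss its center.

### 2.1 Functional Central Limit Theorem

Let $(X_k)$ be a Markov chain on $\mathbb R^d$ with kernel $P$. We write $|\cdot|$ for the Euclidean norm, $\Rightarrow$ for weak convergence in $D[0,1]$, and $W$ for a standard Brownian motion. For $s\in(0,1]$, define
$$c_s(x,y)=|x-y|^s(1+|x|+|y|)^{1-s},\qquad \mathcal K_s(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\mathbb E\,c_s(X,Y).$$
Thus $\mathcal K_1$ is the usual 1-Wasserstein distance.

**Theorem 2.1.** *Suppose $\mathbb E_0|X_1|<\infty$ and $\mathcal K_1(\delta_xP,\delta_yP)\le M|x-y|$ for some $M<\infty$. Suppose there are $N\ge1$, $s\in(0,1]$, $\gamma\in(0,1)$ and $r_0,R>0$ such that*
$$\mathcal K_s(\delta_xP^N,\delta_yP^N)\le\gamma\,c_s(x,y)\quad\text{whenever } |x-y|\le r_0\ \text{ or }\ |x|+|y|\ge R.\tag{2}$$

1. *There are finitely many ergodic stationary distributions $\pi_1,\dots,\pi_m$. There are continuous functions $u_j\ge0$ with $\sum_ju_j=1$, $Pu_j=u_j$ and $\pi_j(u_j)=1$. If $\mathbb E|X_0|<\infty$, then $u_J(X_k)\to1$ almost surely for a random index $J$, and $\mathbb P(J=j)=\mathbb Eu_j(X_0)$.*

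2. *Suppose also that $(|X_k|^2)_{k\ge0}$ is uniformly integrable. For every Lipschitz vector-valued $\varphi$ and every $j$ with $\mathbb P(J=j)>0$,*
$$\frac1{\sqrt n}\sum_{k=1}^{\lfloor nt\rfloor}\big(\varphi(X_k)-\pi_j(\varphi)\big)\Rightarrow\Sigma_j(\varphi)^{1/2}W(t)\quad\text{under }\mathbb P(\,\cdot\mid J=j),\tag{3}$$
*where $\Sigma_j(\varphi)=\lim_n n^{-1}\operatorname{cov}_{\pi_j}\big(\sum_{k=1}^n\varphi(X_k)\big)$.*

The proof is in Section A.1. The contraction in [20, Proposition 2.1] implies (2) for all pairs, with $s=1$ and $N$ large. For $s<1$, condition (2) is much weaker, since points in different basins need never approach each other. We verify it under three assumptions.

**Assumption 2.1** (Second moments). *$Z$ is measurable, $\mathbb E|Z(0,\xi)|^2<\infty$, and $\mathbb E|Z(x,\xi)-Z(y,\xi)|^2\le L^2|x-y|^2$ for all $x,y$.*

**Assumption 2.2** (Stability). *There are a function $U\ge0$ with Lipschitz gradient and $c>0$ such that $\langle\nabla U,z\rangle\ge c|z|^2$. Moreover, $\liminf_{|x|\to\infty}|z(x)|/|x|>0$.*

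**Assumption 2.3** (Roots). *Every root $a$ of $z$ is of one of two kinds.*

- *Attracting: there are $c>0$ and a norm whose square $q_a$ has a Lipschitz gradient, such that for all $x,y$ near $a$,*
$$\langle\nabla q_a(x-y),\,z(x)-z(y)\rangle\ge c\,q_a(x-y).\tag{4}$$
- *Excited saddle: $z$ is $C^2$ near $a$, and there are $v\in\mathbb C^d$ and $\lambda\in\mathbb C$ with*
$$v^*z'(a)=\lambda v^*,\qquad \operatorname{Re}\lambda<0,\qquad \mathbb E|v^*Z(a,\xi)|^2>0.$$

If $z$ is $C^1$ near $a$ and $-z'(a)$ is Hurwitz, then (4) holds with $q_a(u)=u^\top Gu$, where $Gz'(a)+z'(a)^\top G=I$. Saddles may be degenerate and need not be isolated. Let $\mathcal A$ be the set of attracting roots, which is finite by Lemma B.2. Put $\Gamma(x)=\mathbb E[Z(x,\xi)Z(x,\xi)^\top]$.

**Proposition 2.1.** *Under Assumptions 2.1–2.3, the kernel of (1) satisfies (2) for all sufficiently small $\eta>0$.*

Section A.2 contains the proof. It leads to our main result, proved in Section A.3.

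**Theorem 2.2.** *Under Assumptions 2.1–2.3, there is $\eta_0>0$ such that the following hold for every $\eta\in(0,\eta_0)$.*

1. *The chain (1) has $m$ ergodic stationary distributions $\pi_1,\dots,\pi_m$, where $1\le m\le|\mathcal A|$. They have finite second moments. For some $C_\eta<\infty$ and $\rho_\eta<1$, and all $x,k$,*
$$\mathcal K_1\Big(\delta_xP^k,\ \sum_ju_j(x)\pi_j\Big)\le C_\eta(1+|x|)\rho_\eta^k .$$

2. *As $\eta\to0$, we have $\max_j\mathbb E_{\pi_j}|z(\theta)|^2=O(\eta)$ and $\max_j\mathbb E_{\pi_j}\operatorname{dist}(\theta,\mathcal A)^2\to0$. The latter is $O(\eta)$ if all roots are attracting.*

3. *From every initial point $\theta_0$, (3) holds for every Lipschitz $\varphi$. In particular, put $\mu_j=\mathbb E_{\pi_j}\theta$ and $\Sigma_j=\Sigma_j(\mathrm{Id})$. Then $\bar\theta_n\to\mu_J$ almost surely and, jointly with $J$,*
$$\frac1{\sqrt n}\sum_{k=1}^{\lfloor nt\rfloor}(\theta_k-\mu_J)\Rightarrow\Sigma_J^{1/2}W(t),\tag{5}$$
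*where $W$ is independent of $J$.*

4. *If $\Gamma(a)$ is positive definite at every $a\in\mathcal A$, then every $\Sigma_j$ is positive definite.*

### 2.2 Random Scaling

The covariance in (5) depends on the unknown index $J$. Random scaling removes this dependence. As in [13, 15, 20], let
$$\widehat V_n=\frac1{n^2}\sum_{k=1}^n k^2(\bar\theta_k-\bar\theta_n)(\bar\theta_k-\bar\theta_n)^\top.$$
Let $t_\alpha$ be the $(1-\alpha)$-quantile of $|W(1)|\big/\big(\int_0^1(W(t)-tW(1))^2dt\big)^{1/2}$ for scalar $W$.

**Corollary 2.1.** *In the setting of Theorem 2.2, suppose $\mathbb P(J=j)>0$ and $v^\top\Sigma_jv>0$. Then*
$$\mathbb P\Big(|v^\top(\bar\theta_n-\mu_J)|\le t_\alpha\sqrt{v^\top\widehat V_nv/n}\ \Big|\ J=j\Big)\to1-\alpha .$$
*Under the condition of item 4, this holds for every $v\ne0$, and also unconditionally.*

*Proof.* Given $J=j$, apply the continuous mapping theorem to (5). The matrix $\widehat V_n$ is unchanged by centering the iterates, and the factor $v^\top\Sigma_jv$ cancels. ∎

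Thus the interval and critical values of [20] can be used unchanged, without knowing $m$ or $J$.

### 2.3 Problem-Dependent Bias

The interval covers $\mu_J$, the limit of the averaged iterates in the observed run. As in the contractive case, this is a stationary mean and need not be a root. If there is a single attracting root, item 2 shows that $\mu_J$ tends to it as $\eta\to0$. If there are also no saddles, the bias is $O(\eta^{1/2})$.

When the noise permits travel between basins, one $\pi_j$ may charge several of them. Its mean is then close to a convex combination of attracting roots.

## 3 Case Studies

We now revisit the three applications in [20]. Suppose (4) holds on all of $\mathbb R^d$ for a root $\theta^*$. Then $|z(\theta)|\asymp|\theta-\theta^*|$, so Assumptions 2.2 and 2.3 hold with $U(\theta)=q_{\theta^*}(\theta-\theta^*)$ and $\mathcal A=\{\theta^*\}$.

### 3.1 Linear Stochastic Approximation (LSA)

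Let $Z(\theta,\xi_t)=A_t\theta-b_t$, with square-integrable coefficients and $-\mathbb EA_t$ Hurwitz. Then (4) holds globally, and Theorem 2.2 applies with $m=1$. Stationarity gives $\pi_1(z)=0$, so $\mu_1=\theta^*$. This recovers [20, Theorem 3.1], from every initial point.

### 3.2 Stochastic Gradient Descent (SGD)

Let $Z(\theta,\xi)=\nabla f(\theta,\xi)$ be an unbiased estimate of $\nabla f(\theta)$. We replace strong convexity by a strict saddle condition in the spirit of [7].

**Assumption 3.1.** *The loss $f$ is bounded below and $\liminf_{|\theta|\to\infty}|\nabla f(\theta)|/|\theta|>0$. At each critical point $a$, one of the following holds:*

- *$f$ is strongly convex near $a$;*
- *$f$ is $C^3$ near $a$, and $\nabla^2f(a)$ has an eigenvector $v$ with a negative eigenvalue and $\mathbb E\langle v,\nabla f(a,\xi)\rangle^2>0$.*

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, Theorem 2.2 and Corollary 2.1 hold for SGD, with $\mathcal A$ the set of local minimizers of $f$.*

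*Proof.* Take $U=f-\inf f$ and $q_a=|\cdot|^2$. ∎

The FCLT of [20, Theorem 3.2] is the strongly convex case. For a nonconvex example, sample minibatches from a finite data set with losses $\ell(\langle x_i,\theta\rangle,y_i)+\lambda|\theta|^2/2$, where $\lambda>0$. Suppose $\ell$ is smooth with bounded first and second derivatives, as the Cauchy and sigmoid losses are. Then Assumption 2.1 and the conditions at infinity hold, and only the critical points need checking.

The condition on critical points is generic when the noise is nondegenerate. Suppose $f$ is $C^3$ and the gradient noise has positive definite covariance everywhere. By Sard's theorem, all critical points of $f(\theta)+\langle b,\theta\rangle$ are nondegenerate for almost every $b$. Each is then of one of the two permitted kinds.

### 3.3 Q-Learning

For synchronous Q-learning with $d$ state-action pairs and discount factor $\gamma_0<1$, we have $z(Q)=Q-\mathcal TQ$, where $\mathcal T$ is the Bellman operator. Choose $p\ge2$ with $\gamma_0d^{1/p}<1$, and let $q=\|\cdot\|_p^2$, which has a Lipschitz gradient. Since $\mathcal T$ is a $\gamma_0$-contraction in $\|\cdot\|_\infty$,
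$$\langle\nabla q(Q-Q'),z(Q)-z(Q')\rangle\ge2(1-\gamma_0d^{1/p})\,q(Q-Q').$$
Assumption 2.1 holds whenever the rewards have finite variance. We recover [20, Theorem 3.3] from every initial point and without bounded rewards.

## 4 Examples

All examples here are one-dimensional.

**The center can be random.** Let $Z=\theta-2\tanh\theta+\xi/2$, with $\xi$ uniform on $\{-1,1\}$. Theorem 3.1 applies. For $\eta\le1$ the update maps are increasing. Since $2\tanh1>3/2$, they preserve both $[1,\infty)$ and $(-\infty,-1]$. Hence $m=2$ for small $\eta$, and the chain is neither contractive nor irreducible. From $\theta_0=0$, the two values of $J$ are equally likely by symmetry.

**The conditions on moments and minima cannot be omitted.** For $Z=\theta-\xi$, we have $\sum_{k<n}\theta_k=\sum_{k\le n}\xi_k+(\theta_0-\theta_n)/\eta$. Thus (5) fails when $\xi$ has a finite mean and infinite variance. For the noiseless field $Z=\theta^3/(1+\theta^2)$ with $\theta_0>0$ and $\eta<1$, we have $\theta_n\sim(2\eta n)^{-1/2}$. The normalized partial sums then converge to $\sqrt{2t/\eta}$, which is not a Brownian motion.

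**The excitation at saddles cannot be omitted.** Let $\mathbb P(\tau>t)=(t/2)^{-3/2}$ for $t\ge2$, and fix a small $\epsilon>0$. At each step, independently of a fresh copy of $\tau$, choose type $i\ge1$ with probability $\epsilon8^{-i}$ and put $Z=2^i(1-e^{-\tau})\theta$. With the remaining probability, take the ordinary step $Z=\theta-2\tanh\theta$. The mean field is the gradient of a nondegenerate double well. All our assumptions hold, except that $Z(0,\xi)=0$ at the saddle.

**Proposition 4.1.** *In this example, let $\theta_0=1$ and $\eta=2^{-l}$ with $l$ large. There is no random variable $\mu$ such that $\max_{k\le n}|\sum_{t=1}^k(|\theta_t|-\mu)|=O_{\mathbb P}(\sqrt n)$. In particular, (3) fails for $\varphi=|\cdot|$.*

*Proof.* Suppose $\mu$ exists. Lemma B.1 gives $\sup_t\mathbb E\theta_t^2<\infty$. With probability tending to one, a step of type $l$ with $\tau>n^{0.6}$ occurs before time $n/2$, and the first such step leaves $|\theta_t|\le ne^{-n^{0.6}}$. Since $\mathbb E_x|\theta_1|\le(1+\eta L)|x|$, the absolute values of the next $\lfloor cn^{0.6}\rfloor$ iterates sum to $o_{\mathbb P}(1)$ for small $c>0$. This forces $\mu=0$, so $n^{-1}\sum_{t\le n}|\theta_t|\to0$ in probability.

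At an ordinary step, $\log|\theta_{t+1}/\theta_t|\ge\log(1+\eta)-4\eta|\theta_t|$. At a step of type $i$, this logarithm is at least $-2^{i+1}\eta$ if $i<l$, equals $-\tau$ if $i=l$, and is at least $-1$ if $i>l$. These three bounds contribute at least $-C\epsilon\eta$ in mean per step, with $C$ absolute. For small $\epsilon$, the law of large numbers gives $n^{-1}\log|\theta_n|\ge c\eta-o_{\mathbb P}(1)$. This contradicts the bounded second moments. ∎

## 5 Conclusion

We have shown that the FCLT and random scaling for constant step size SA survive the loss of global contraction and of a unique stationary distribution. Second moments suffice, and the noise may be discrete.

Some limitations remain. The threshold $\eta_0$ and the rate $\rho_\eta$ are not explicit, and rare transitions between basins can make the approach to the limit very slow. Nonisolated minima are excluded. When the noise has a positive density, [21] permits more general losses than we do. It would be useful to treat manifolds of minima and Markovian data without a density.

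## References

[1] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.

[2] P. G. Barrientos and D. Malicet. Mostly contracting random maps. arXiv preprint, 2024.

[3] Y. Derriennic and M. Lin. The central limit theorem for Markov chains started at a point. *Probab. Theory Related Fields*, 2003.

[4] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[5] F. Flandoli, B. Gess and M. Scheutzow. Synchronization by noise. *Probab. Theory Related Fields*, 2017.

[6] J.-C. Fort and G. Pagès. Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM J. Control Optim.*, 1999.

[7] R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

[8] M. I. Gordin and B. A. Lifšic. The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.*, 1978.

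[9] M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 2011.

[10] H. Hennion and L. Hervé. Central limit theorems for iterated random Lipschitz mappings. *Ann. Probab.*, 2004.

[11] C. T. Ionescu Tulcea and G. Marinescu. Théorie ergodique pour des classes d'opérations non complètement continues. *Ann. of Math.*, 1950.

[12] J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567.

[13] N. M. Kiefer, T. J. Vogelsang and H. Bunzel. Simple robust testing of regression hypotheses. *Econometrica*, 2000.

[14] É. Le Page. Théorèmes limites pour les produits de matrices aléatoires. *Probability Measures on Groups*, Springer, 1982.

[15] S. Lee, Y. Liao, M. H. Seo and Y. Shin. Fast and robust online inference with stochastic gradient descent via random scaling. *AAAI*, 2022.

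[16] J. Li, Z. Lou, S. Richter and W. B. Wu. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894.

[17] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

[18] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[19] D. Shirokoff and P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv preprint, 2024.

[20] C. Xie and Z. Zhang. A statistical online inference approach in averaged stochastic approximation. *NeurIPS*, 2022.

[21] L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu. An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias. *NeurIPS*, 2021.

[22] M. Zeng, Y. Zhang and X. Shao. Self-normalized inference for constant-stepsize temporal-difference learning under Markovian sampling. arXiv:2608.10896.

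[23] Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.

# A Missing Proofs

Constants $c,C>0$ may change from line to line. Outside Section A.1, they do not depend on $\eta$. We write $F(x)=x-\eta Z(x,\xi)$ and $B(a,r)$ for an open ball. Two runs of (1) are *coupled* if they use the same data.

## A.1 Proof of Theorem 2.1

**Step 1: the Poisson equation.** The Lipschitz condition implies that $P$ is Feller and that $\mathbb E_x|X_1|\le C+M|x|$. Note that $|x-y|\le c_s(x,y)$ and $c_s(x,0)\le1+|x|$. Hence (2) with $y=0$ gives $\mathbb E_x|X_N|\le\gamma|x|+C$ for all $x$, and so
$$\mathbb E_x|X_k|\le C(1+\gamma^{k/N}|x|).\tag{6}$$
By truncation, every stationary distribution has a finite mean.

Let $\mathcal B$ be the Banach space of complex functions with finite norm
$$\|g\|=|g(0)|+\sup_{x\ne y}\frac{|g(x)-g(y)|}{c_s(x,y)} .$$
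It contains all Lipschitz functions, and $|g(x)|\le\|g\|(1+|x|)$. Hölder's inequality, applied to a $\mathcal K_1$-optimal coupling, shows that $P$ is bounded on $\mathcal B$.

Put $|g|_R=\sup_{|x|\le R}|g(x)|$. A pair not covered by (2) has $|x|,|y|\le R$ and $c_s(x,y)\ge r_0$. Therefore
$$\|P^Ng\|\le\gamma\|g\|+C|P^Ng|_R.\tag{7}$$
By (6), $|P^kg|_R\le C\|g\|$ for all $k$. Iterating (7) gives $\sup_k\|P^k\|<\infty$.

For $|\omega|=1$ we have $\|\omega^Ng-P^Ng\|\le C\|(\omega-P)g\|$. Substituting this in (7) yields
$$\|g\|\le C\big(\|(\omega-P)g\|+|g|_R\big).$$
The Arzelà–Ascoli theorem now gives the following property.

(∗) *If $(g_n)$ is bounded in $\mathcal B$ and $(\omega-P)g_n$ converges, then $(g_n)$ has a convergent subsequence.*

By (∗), the unit ball of $\ker(I-P)$ is compact, so this kernel has finite dimension. Again by (∗), $I-P$ is bounded below on a closed complement of the kernel. Its range $\mathcal B_0$ is therefore closed.

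Let $\bar P_n=n^{-1}\sum_{k<n}P^k$. For $g\in\mathcal B$, we have $(I-P)\bar P_ng\to0$, so a subsequence of $\bar P_ng$ converges to some $\bar g\in\ker(I-P)$. Since $g-\bar P_ng\in\mathcal B_0$, we obtain
$$g=\bar g+h-Ph\quad\text{for some }h\in\mathcal B.\tag{8}$$
It follows that $\bar P_ng\to\bar g$ along the whole sequence, and that $\mathcal B_0=\{g:\bar g=0\}$. Letting $k\to\infty$ in $\bar g=P^k\bar g$ and using (6) shows that $\bar g$ is bounded.

**Step 2: the ergodic components.** Stationary distributions are linear functionals on $\mathcal B$ that vanish on $\mathcal B_0$, which has finite codimension. Distinct ergodic ones are mutually singular, hence linearly independent. So there are finitely many, say $\pi_1,\dots,\pi_m$, and every stationary distribution is a mixture of them.

By (6) and the Feller property, $\delta_x\bar P_n$ has a stationary limit point $\nu_x=\sum_ju_j(x)\pi_j$. Since $\bar g$ is bounded, continuous and harmonic, (8) gives
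$$\bar g(x)=\nu_x(\bar g)=\nu_x(g)=\sum_ju_j(x)\pi_j(g).\tag{9}$$
Choose $g_j\in\mathcal B$ with $\pi_i(g_j)=\mathbf 1_{i=j}$. Then $u_j=\bar g_j$ belongs to $\mathcal B$, is harmonic, and satisfies $\pi_i(u_j)=\mathbf 1_{i=j}$. As $0\le u_j\le1$, it equals $\mathbf 1_{i=j}$ almost everywhere under $\pi_i$.

Thus $\kappa=\sum_ju_j(1-u_j)\in\mathcal B$ has $\bar\kappa=0$. By (8) and (6), $\sum_k\mathbb E\kappa(X_k)<\infty$. The bounded martingale $(u_j(X_k))_{j\le m}$ must therefore converge to a vertex of the simplex. Let $J$ be its index. Then $\mathbb P(J=j)=\mathbb Eu_j(X_0)$. Eventually $1-u_J(X_k)\le2\kappa(X_k)$, so
$$\sum_k\big(1-u_J(X_k)\big)<\infty\quad\text{almost surely}.\tag{10}$$

**Step 3: the FCLT.** Apply (8) to each coordinate of $\varphi$, and put $D_k=h(X_k)-Ph(X_{k-1})$. Then
$$\sum_{k=1}^n\big(\varphi(X_k)-\pi_J(\varphi)\big)=\sum_{k=1}^nD_k+Ph(X_0)-Ph(X_n)+\sum_{k=1}^n\big(\bar\varphi(X_k)-\pi_J(\varphi)\big).\tag{11}$$
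The last sum is almost surely bounded, by (9) and (10). Both $h$ and $Ph$ grow at most linearly. Hence $|D_k|^2$ and $|Ph(X_k)|^2$ are uniformly integrable, and their maxima over $k\le n$ have expectation $o(n)$.

The martingale strong law and the Borel–Cantelli lemma show that (11) is $o(n)$ almost surely. Applying this to a countable convergence-determining family of bounded Lipschitz functions, we see that the empirical distributions of the chain converge weakly to $\pi_J$ almost surely.

For bounded continuous $\psi$, the function $x\mapsto\mathbb E_x\psi(x,X_1)$ is bounded and continuous. Subtracting conditional expectations and using the martingale strong law gives
$$\frac1n\sum_{k=1}^n\psi(X_{k-1},X_k)\to\mathbb E_{\pi_J}\psi(X_0,X_1)\quad\text{almost surely}.$$
By Fatou's lemma, $\pi_j$ has a finite second moment whenever $\mathbb P(J=j)>0$. Truncation and uniform integrability now yield $n^{-1}\sum_{k\le n}D_kD_k^\top\to\Sigma_J(\varphi)$ in probability, where $\Sigma_j(\varphi)=\mathbb E_{\pi_j}D_1D_1^\top$. Equation (11) under $\mathbb P_{\pi_j}$ identifies this matrix with the one in the theorem.

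We use the martingale FCLT [4, Theorem 7.1.4]. If martingale differences $D'_k$ satisfy $\mathbb E\max_{k\le n}|D'_k|=o(\sqrt n)$ and $n^{-1}\sum_{k\le n}D'_kD_k'^\top\to\Sigma$ in probability, with $\Sigma$ deterministic, then their normalized partial sums converge weakly to $\Sigma^{1/2}W$.

Fix $j$ with $\mathbb P(J=j)>0$, and let $E_k=\{u_j(X_k)>1/2\}$. Put $D'_k=D_k$ on $E_{k-1}$. Off $E_{k-1}$, let $D'_k$ be a fresh $\mathcal N(0,\Sigma_j(\varphi))$ vector. Eventually the first case always occurs on $\{J=j\}$, and the second always occurs on its complement. So the martingale FCLT applies with $\Sigma=\Sigma_j(\varphi)$.

For each large fixed $l$, it also applies under $\mathbb P(\cdot\mid E_l)$, after the first $l$ terms are deleted. These measures converge to $\mathbb P(\cdot\mid J=j)$ in total variation. The same limit therefore holds given $J=j$, and (11) proves (3). ∎

## A.2 Proof of Proposition 2.1

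Let $X,Y$ be coupled runs from $x\ne y$. Take $r,c_1,C_1$, the open set $O$ and the notion of a good pair from Lemma B.3. Let $\beta$ be the fraction of times $0\le k<N$ at which $(X_k,Y_k)$ is not good, and put
$$T=\eta N,\qquad\bar\ell=-(1-\beta)c_1+\beta C_1 .$$
Successive conditioning in Lemma B.3 gives
$$\mathbb E\big[|X_N-Y_N|^2e^{-T\bar\ell}\big]\le C|x-y|^2 .$$
Let $K>0$ and $T\ge2K$, and set $s=K/T\le1/2$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E|X_N-Y_N|^{2s}\le\Big(\mathbb E\big[(|X_N-Y_N|^2e^{-T\bar\ell})^{2s}\big]\Big)^{1/2}\big(\mathbb Ee^{2K\bar\ell}\big)^{1/2}\le C|x-y|^{2s}\big(\mathbb Ee^{2K\bar\ell}\big)^{1/2}.$$
Put $w_k=1+|X_k|+|Y_k|$. Lemma B.1 gives $\mathbb Ew_N^2\le C(e^{-cT}w_0^2+1)$. Also,
$$\mathbb Ec_s(X_N,Y_N)\le(\mathbb E|X_N-Y_N|^{2s})^{1/2}(\mathbb Ew_N^2)^{(1-s)/2}.$$
Since $1\le2(1-s)\le2$, these bounds combine to give
$$\left(\frac{\mathbb Ec_s(X_N,Y_N)}{c_s(x,y)}\right)^4\le C_2\,\mathbb Ee^{2K\bar\ell}\,\big(e^{-cT}+w_0^{-2}\big),\tag{12}$$
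where $C_2$ is independent of $\eta$, $N$ and $K$. We choose the parameters in the following order.

1. Put $\epsilon=1/(16C_2)$ and choose $K$ with $e^{-2Kc_1}\le\epsilon/4$. Put $\epsilon'=\epsilon e^{-2KC_1}/4$ and choose $R$ with $R^{-2}\le\epsilon'$.

2. By Lemma B.2, for all small $\eta$ every stationary distribution satisfies $\pi(O^c)\le\epsilon'/4$. Fix such an $\eta$.

3. Choose $N$ so large that $T\ge2K$, $e^{-cT}\le\epsilon'$, and
$$\sup_{|x|\le R}\delta_x\bar P_N(O^c)\le\epsilon'/2 .$$
The last bound holds for all large $N$. Otherwise a sequence of measures violating it would be tight by Lemma B.1. By the Feller property it would have a stationary limit point, with mass at least $\epsilon'/2$ on the closed set $O^c$. This contradicts the choice of $\eta$.

4. Choose $r_0$ with $(1+\eta L)^Nr_0/r\le\epsilon'/2$.

If $|x|+|y|\ge R$, the right side of (12) is at most $2C_2e^{2KC_1}\epsilon'\le1/16$.

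Suppose instead that $|x|\le R$ and $|x-y|\le r_0$. Since $\mathbb E|X_k-Y_k|\le(1+\eta L)^kr_0$, choices 3 and 4 and Markov's inequality give $\mathbb E\beta\le\epsilon'$. By convexity,
$$\mathbb Ee^{2K\bar\ell}\le e^{-2Kc_1}+e^{2KC_1}\mathbb E\beta\le\epsilon/2 .$$
The right side of (12) is again at most $1/16$. Thus (2) holds with $\gamma=1/2$. ∎

## A.3 Proof of Theorem 2.2

Assumption 2.1, Proposition 2.1 and Lemma B.1 verify all hypotheses of Theorem 2.1, with $M=1+\eta L$. This proves item 3, including the strong law shown after (11). We keep the notation of Section A.1.

**Item 2.** Taking $y=a$ in (4) gives $\operatorname{dist}(x,\mathcal A)\le C|z(x)|$ on $O$. By Assumption 2.2, the same bound holds outside a large ball. Hence
$$\operatorname{dist}(x,\mathcal A)^2\le C|z(x)|^2+C\mathbf 1_{O^c}(x).$$
If all roots are attracting, compactness lets us omit the indicator. Now apply Lemmas B.1 and B.2.

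**Item 1.** Take $r'$ from Lemma B.4. For small $\eta$, each $\pi_j$ charges some ball $B(a,r'/2)$ with $a\in\mathcal A$, by Lemma B.2. Also $P(x,B(a,r'))>0$ for $x\in B(a,r'/2)$, by Chebyshev's inequality.

Let $g\in\mathcal B$ satisfy $Pg=\omega g$ with $|\omega|=1$. Since $g\in L^2(\pi_j)$,
$$\mathbb E_{\pi_j}|g(X_1)-\omega g(X_0)|^2=\pi_j(|g|^2)-\pi_j(|Pg|^2)=0 .$$
Consequently the set
$$G=\{x:\ g(X_n)=\omega^ng(x)\text{ for all }n,\ \mathbb P_x\text{-almost surely}\}$$
has full measure under every $\pi_j$. By ergodicity, $|g|$ is $\pi_j$-almost everywhere constant.

For coupled runs from $x,y\in G\cap B(a,r')$, we have $|g(X_n)-g(Y_n)|=|g(x)-g(y)|$ for all $n$. Lemma B.4 and the uniform continuity of $g$ on this ball force $g(x)=g(y)$. So $g$ is constant on $G\cap B(a,r')$.

Taking $g=u_j$ shows that no such ball is charged by two ergodic distributions. Hence $m\le|\mathcal A|$.

Now let $\omega\ne1$. With positive $\mathbb P_{\pi_j}$-probability, $X_0$ and $X_1$ lie in the same set $G\cap B(a,r')$. On this event $g(X_0)=\omega g(X_0)$, so $g(X_0)=0$. Thus $\pi_j(|g|)=0$ for every $j$. By (9), $|g|\le\bar P_n|g|\to0$, so $g=0$.

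It follows that $P$ has no eigenvalue of modulus one on $\mathcal B_0$. Its spectral radius there is at most one, because its powers are bounded. A spectral value on the unit circle would lie on the boundary of the spectrum. It would then be an approximate eigenvalue, and hence an eigenvalue by (∗). The spectral radius is therefore less than one, and
$$\|P^kg-\bar g\|\le C_\eta\rho_\eta^k\|g\|,\qquad g\in\mathcal B .$$
A 1-Lipschitz $g$ with $g(0)=0$ has $\|g\|\le1$. Equation (9) and Kantorovich–Rubinstein duality complete item 1.

**Item 4.** We first claim that there are $r_1,c_3,C_3>0$ such that, for all $a\in\mathcal A$, $x\in B(a,4r_1)$ and unit vectors $e$,
$$\mathbb P\big(\langle e,Z(x,\xi)\rangle>c_3,\ |Z(x,\xi)|<C_3\big)>0.\tag{13}$$
For $x=a$ and fixed $e$, this holds with some constants, because $\langle e,Z(a,\xi)\rangle$ is centered and not almost surely zero. For fixed constants, the property is open in $(x,e)$ by Assumption 2.1. Compactness of the sphere proves the claim.

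Let $b\in B(a,r_1)$ and $x\in B(b,2r_1)$. Take $e$ in the direction of $x-b$, or arbitrarily if $x=b$. On the event in (13),
$$|F(x)-b|^2\le|x-b|^2-2c_3\eta|x-b|+C_3^2\eta^2 .$$
If $|x-b|\ge C_3^2\eta/c_3$, the squared distance decreases by at least $C_3^2\eta^2$. Otherwise $|F(x)-b|<C\eta$. So for small $\eta$, any start in $B(a,r_1)$ and any $n$, the following event has positive probability: the run stays in $B(b,2r_1)$ up to time $n$, and lies in $B(b,C\eta)$ at all times between $n_0$ and $n$. Here $n_0$ depends on $\eta$ but not on $n$.

Suppose $v^\top\Sigma_jv=0$ for a unit vector $v$. Under $\mathbb P_{\pi_j}$, (11) becomes
$$v^\top\sum_{k=1}^n(X_k-\mu_j)=v^\top\big(Ph(X_0)-Ph(X_n)\big).$$
By Lemma B.2, we may choose $a$ with $\pi_j(B(a,r_1))>0$. On the event just described, the right side is bounded independently of $n$. Dividing by $n$ and letting $n\to\infty$ gives $|v^\top(b-\mu_j)|\le C\eta$ for every $b\in B(a,r_1)$. The choices $b=a\pm r_1v/2$ yield $r_1\le2C\eta$, which is false for small $\eta$. ∎

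# B Auxiliary Lemmas

Throughout, $\eta$ is sufficiently small. Lemma B.1 uses Assumptions 2.1 and 2.2. The other lemmas also use Assumption 2.3.

**Lemma B.1.** *We have $\mathbb E_x|\theta_k|^2\le C(1+e^{-c\eta k}|x|^2)$, and $(|\theta_k|^2)$ is uniformly integrable under each $\mathbb P_x$. Every stationary distribution satisfies $\mathbb E_\pi|\theta|^2\le C$ and $\pi(|z|^2)\le C\eta$.*

*Proof.* A nonnegative function with Lipschitz gradient satisfies $|\nabla U|^2\le CU$. Also $|\nabla U|\ge c|z|$. Hence $V=1+U$ is comparable to $1+|x|^2$, and $|z|^2\ge cV-C$. Taylor's inequality gives
$$PV\le V-c\eta|z|^2+C\eta^2V\le(1-c'\eta)V+C\eta.\tag{14}$$
Iteration proves the moment bound. For stationary $\pi$, use $\pi(V\wedge K)\le\pi((P^kV)\wedge K)$, and let $k\to\infty$ and then $K\to\infty$. This gives $\pi(V)\le C$. Integrating the first inequality in (14) gives $\pi(|z|^2)\le C\eta$.

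For uniform integrability, put $b(K)=\sup_k\mathbb E_x[V(\theta_k);V(\theta_k)>K]<\infty$. For large $K'$, (14) gives $PV\le(1-c'\eta/2)V$ on $\{V>K'\}$. Thus, for $K>V(x)$,
$$b(K)\le(1-c'\eta/2)\,b(K')+\sup_{V(y)\le K'}\mathbb E[V(F(y));V(F(y))>K].$$
The map $y\mapsto F(y)$ is continuous in $L^2$, so the supremum tends to zero as $K\to\infty$. Letting $K'\to\infty$ afterwards gives $b(\infty)\le(1-c'\eta/2)b(\infty)$. Hence $b(\infty)=0$. ∎

**Lemma B.2.** *The set $\mathcal A$ is finite and nonempty. For every open $O\supset\mathcal A$, the supremum of $\pi(O^c)$ over all stationary distributions tends to zero as $\eta\to0$.*

*Proof.* The roots form a compact set, and attracting roots are isolated by (4). If $z$ is differentiable at an attracting root $a$, then (4) gives $\langle\nabla q_a(u),z'(a)u\rangle\ge cq_a(u)$, so $-z'(a)$ is Hurwitz. By continuity of eigenvalues, attracting roots cannot accumulate at a saddle. Thus $\mathcal A$ is finite.

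Stationary distributions exist by Lemma B.1 and the Feller property. Take any sequence of them with $\eta\to0$, and put $w=z(\theta)/\sqrt\eta$. By Lemma B.1, $(\theta,w)$ has bounded second moments. Along a subsequence its law converges to some $\nu$ with finite second moments, and $z(\theta)=0$ holds $\nu$-almost surely. It suffices to prove that $\nu$ gives no mass to the saddles.

Let $\Omega$ be an open set containing the saddles on which $z$ is $C^2$, and write $H=z'$. For $\chi\in C_c^\infty(\Omega)$ and $g\in C_c^\infty(\mathbb R^d)$, put $\phi(\theta)=\chi(\theta)g(z(\theta)/\sqrt\eta)$. Uniformly in $\theta$,
$$\langle\nabla\phi,z\rangle=\chi\langle\nabla g(w),Hw\rangle+O(\sqrt\eta),\qquad\eta\nabla^2\phi=\chi H^\top\nabla^2g(w)H+O(\sqrt\eta).$$
The main term in the second formula is bounded and $C\eta^{-1/2}$-Lipschitz in $\theta$. Taylor's formula therefore gives
$$\eta^{-1}(P\phi-\phi)=\chi\,\mathcal Lg+\varepsilon_\eta,\qquad\mathcal Lg=-\langle\nabla g(w),Hw\rangle+\tfrac12\operatorname{tr}\big(\nabla^2g(w)H\Gamma H^\top\big),$$
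where, with $Z=Z(\theta,\xi)$,
$$|\varepsilon_\eta(\theta)|\le C\sqrt\eta\,(1+\mathbb E|Z|^2)+C\,\mathbb E\big[|Z|^2\min(1,\sqrt\eta|Z|)\big].$$
This tends to zero uniformly on compact sets, by the $L^2$-continuity of $Z$. Outside a large fixed ball, $\chi=0$ and $|P\phi|\le C\,\mathbb P(\eta|Z|>|\theta|/2)\le C\eta^2$. So $\varepsilon_\eta\to0$ uniformly on $\mathbb R^d$.

The function $\chi\mathcal Lg$ is bounded and continuous in $(\theta,w)$. Stationarity thus gives $\int\chi\mathcal Lg\,d\nu=0$. Take $g(w)=w_iw_j\zeta(w/K)$, where $\zeta$ is a smooth cutoff equal to one near zero, and let $K\to\infty$. The integrands are dominated by $C(1+|w|^2)$. Since $\chi$ is arbitrary, the matrix $\Lambda(\theta)=\mathbb E_\nu[ww^\top\mid\theta]\succeq0$ satisfies
$$H\Lambda+\Lambda H^\top=H\Gamma H^\top\quad\text{for $\nu$-almost every }\theta\in\Omega .$$
At an excited saddle, multiplying by $v^*$ and $v$ gives
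$$2\operatorname{Re}(\lambda)\,v^*\Lambda v=|\lambda|^2v^*\Gamma v>0 .$$
The left side is nonpositive, so this is impossible. Hence $\nu(\theta\in\mathcal A)=1$. In particular $\mathcal A\ne\emptyset$, and the portmanteau theorem finishes the proof. ∎

Fix $r>0$ such that the balls $B(a,3r)$, $a\in\mathcal A$, are disjoint and (4) holds on each. Put $O=\bigcup_{a\in\mathcal A}B(a,r)$. Call $(x,y)$ *good* if $x\in O$ and $|x-y|\le r$.

**Lemma B.3.** *There are constants $c_1,C_1>0$ and a function $Q$, all independent of $\eta$, such that $c|u|^2\le Q(x,u)\le C|u|^2$ and*
$$\mathbb E\,Q\big(F(x),F(x)-F(y)\big)\le e^{\eta\ell(x,y)}Q(x,x-y),$$
*where $\ell=-c_1$ on good pairs and $\ell=C_1$ otherwise.*

*Proof.* Choose Lipschitz functions $\chi_a$ with values in $[0,1]$, equal to one on $B(a,2r)$ and zero outside $B(a,3r)$. Define
$$Q(x,u)=\sum_a\chi_a(x)q_a(u)+\Big(1-\sum_a\chi_a(x)\Big)|u|^2 .$$
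Put $u=x-y$ and $u'=F(x)-F(y)$. For $q=q_a$ or $q=|\cdot|^2$,
$$\mathbb Eq(u')\le q(u)-\eta\langle\nabla q(u),z(x)-z(y)\rangle+C\eta^2|u|^2.\tag{15}$$
Thus $\mathbb EQ(x,u')\le(1+C\eta)Q(x,u)$ for all pairs. For good pairs, (4) improves the factor to $1-c\eta$.

It remains to change the first argument of $Q$. Let $b=\max_a|\chi_a(F(x))-\chi_a(x)|\le1$. Then
$$\mathbb E|Q(F(x),u')-Q(x,u')|\le C\,\mathbb E[b|u'|^2]\le C(\mathbb Eb+\eta^2)|u|^2 .$$
On a fixed large ball, $\mathbb Eb\le C\eta$ by the Lipschitz property. Outside that ball, $\mathbb Eb\le\mathbb P(\eta|Z(x,\xi)|>|x|/2)\le C\eta^2$. For $x\in O$, we have $\mathbb Eb\le\mathbb P(\eta|Z(x,\xi)|\ge r)\le C\eta^2$. Combining the bounds proves the lemma. ∎

**Lemma B.4.** *There is $r'>0$, independent of $\eta$, with the following property. For all $a\in\mathcal A$, $x,y\in B(a,r')$ and $\epsilon>0$, there is $n$ such that the coupled runs from $x,y$ satisfy*
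$$\mathbb P\big(X_n,Y_n\in B(a,r'),\ |X_n-Y_n|\le\epsilon\big)>0 .$$

*Proof.* For $x,y\in B(a,3r)$, Taylor's inequality, (4) and (15) give
$$\mathbb Eq_a(F(x)-a)\le(1-c\eta)q_a(x-a)+C\eta^2,\qquad\mathbb Eq_a(F(x)-F(y))\le(1-c\eta)q_a(x-y).$$
Start from $x,y\in B(a,r')$, and let $\sigma$ be the first time either run leaves $B(a,3r)$. Take $n=\lceil T/\eta\rceil$ with $T\ge1$. Optional stopping and iteration yield
$$\begin{aligned}
\mathbb P(\sigma\le n)&\le C(r'^2+T\eta),\\
\mathbb E\big[|X_n-a|^2+|Y_n-a|^2;\ \sigma>n\big]&\le C(e^{-cT}r'^2+\eta),\\
\mathbb E\big[|X_n-Y_n|^2;\ \sigma>n\big]&\le Ce^{-cT}|x-y|^2 .
\end{aligned}$$
Choose $r'$ small, then $T$ large, then $\eta$ small. By Markov's inequality, with probability at least $1/2$ both runs are in $B(a,r')$ at time $n$ and $|X_n-Y_n|\le|x-y|/2$. Repeating this finitely many times, by the Markov property, proves the claim. ∎
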